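# Exact robust and sparse Kalman smoothing in nearly linear time for arbitrary linear models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust and sparse Kalman smoothers replace squared residuals by piecewise linear quadratic (PLQ) penalties. For a series of length $N$, one interior point iteration is known to take linear time, and each digit of the optimal value can be obtained in nearly linear time. However, the number of digits needed to locate the states can itself be proportional to $N$.

We show that the exact maximum a posteriori (MAP) estimate can be computed in an expected $O(Nd^5\log^{30}(Nd))$ arithmetic operations, where $d$ is the sum of the state and output dimensions. The bound counts all iterations and contains no tolerance or condition number. It is uniform over all time-varying system matrices and covariances. The algorithm is deterministic, and the expectation is over the noise of the model. The result covers every combination of $L_2$, $\ell_1$, Huber and Vapnik penalties on the process and the measurements. It follows from a worst-case bound for all finite-valued coercive PLQ penalties, which depends on the data only through the logarithmic range of one solution.

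## 1. Introduction

We study estimation of the states in the model

$$x_k=G_kx_{k-1}+w_k,\qquad z_k=H_kx_k+v_k,\qquad k=1,\dots,N. \tag{1.1}$$

Here $x_k\in\mathbb R^n$, $z_k\in\mathbb R^m$ and $d=n+m$. The vector $x_0$, the matrices $G_k,H_k$ and nonsingular scalings $Q_k^{-1/2},R_k^{-1/2}$ of the noises are given. Let $y(x)$ collect the standardized residuals $Q_k^{-1/2}(x_k-G_kx_{k-1})$ and $R_k^{-1/2}(z_k-H_kx_k)$.

For Gaussian noise the MAP estimate minimizes $|y(x)|^2$. The Rauch-Tung-Striebel recursions find it exactly in $O(Nd^3)$ operations, whatever the matrices are. To cope with outliers and jumps, one divides each residual into groups of coordinates $y_j$ and solves

$$\min_x\ \sum_j\rho_j\big(y_j(x)\big) \tag{1.2}$$

with PLQ penalties $\rho_j$.

Aravkin, Burke and Pillonetto (2011) identified when (1.2) is a MAP problem. Their PLQ Kalman Smoother Theorem shows that, for finite-valued penalties, an interior point (IP) iteration takes time linear in $N$. The number of iterations is left to computational experience; see also Aravkin et al. (2013, 2017). Bounds on the total work come from solvers for programs of small treewidth (Dong et al., 2021; Gu and Song, 2022; Gu et al., 2023). For fixed $d$ these reach objective accuracy $\epsilon$ in $\tilde O(N\log(1/\epsilon))$ operations.

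A small objective error does not imply a small error in the states. Take $n=m=1$, $\ell_1$ penalties, unit scalings, $x_0=0$ and $G_k=g\in(0,1)$. Let $H_1=H_N=1$ and let the other $H_k$ vanish. Minimizing over $x_2,\dots,x_N$ leaves, up to a constant,

$$|x_1|+|z_1-x_1|+|z_N-g^{N-1}x_1|.$$

This function has a unique minimizer, yet it varies by at most $g^{N-1}|z_1|$ between $0$ and $z_1$. To guarantee one correct digit of $x_1$, we need $\log(1/\epsilon)$ of order $N\log(1/g)$. The bounds above then become quadratic in $N$, and they grow without limit as $g\to0$.

Fast exact methods are known for scalar states (Johnson, 2013; Kolmogorov et al., 2016). For piecewise linear penalties one can also use exact linear programming (Vavasis and Ye, 1996; Allamigeon et al., 2022), including the strongly polynomial algorithm of OpenAI and its successor in arXiv:2612.15390. The resulting bounds are far from linear in $N$. The smoothed analysis of exact termination by Spielman and Teng (2003) perturbs the constraint matrix, which in our setting is fixed.

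We prove that the noise already present in (1.1) is enough for exact smoothing in nearly linear time. No stability, observability, stationarity or strong convexity is assumed, and the minimizer need not be unique. The statistical part of the argument shows that a quadratic program equivalent to (1.2) usually has a solution whose nonnegative variables are either zero or of moderate size. The computational part finds an exact solution of any such program. Its barrier parameter may cross arbitrarily many orders of magnitude, but each variable is updated only polylogarithmically often on average during the entire run.

Several ingredients have earlier sources. Lazy updating goes back to Karmarkar (1984) and was developed by Cohen et al. (2021). Storing the iterate implicitly on a tree is due to Dong et al. (2021). Discarding a variable once it falls below the least possible nonzero value appears in Ye (2005) and Chubanov (2015), and crossing empty scales in one step appears in Vavasis and Ye (1996). Our probabilistic argument is of the isolation type (Mulmuley et al., 1987; Beier and Vöcking, 2006). We also use Krylov model reduction and the dyadic chaining of Rademacher and Menshov. The new elements are a bound on the updates over all scales together and a data structure whose cost follows that bound.

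Section 2 contains the statistical result. Section 3 describes the algorithm and states the main theorem, and Section 4 discusses its limits. The proofs are collected in the Appendix.

## 2. Piecewise Linear Quadratic Penalties and Separated Solutions

### 2.1 Preliminaries

We count arithmetic operations, square roots and comparisons on real numbers at unit cost. The Euclidean norm is written $|\cdot|$.

**Definition 2.1** (PLQ penalty; Rockafellar and Wets, 1998; Aravkin et al., 2011). Let $U=\{u:A^Tu\le a\}$ be nonempty, $M$ symmetric positive semidefinite and $B$ injective. The associated penalty is

$$\rho(y)=\sup_{u\in U}\Big\{\langle u,b+By\rangle-\tfrac12\langle u,Mu\rangle\Big\}.$$

We keep the two hypotheses of the PLQ Kalman Smoother Theorem. Each penalty is coercive, so that $e^{-\rho}$ is integrable, and satisfies $\mathrm{Null}(M)\cap U^\infty=\{0\}$, where $U^\infty=\{u:A^Tu\le0\}$.

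The $\rho_j$ are drawn from a fixed finite list. This allows coordinatewise penalties in any dimension as well as multivariate ones. **Constants in $O(\cdot)$ depend only on this list.**

Write $M=LL^T$. Quadratic programming duality gives

$$\rho(y)=\min\Big\{a^Tq+\tfrac12|r|^2:\ Aq+Lr=b+By,\ q\ge0\Big\}.$$

Taking polars in $\mathrm{Null}(M)\cap U^\infty=\{0\}$ shows that every vector has the form $Aq+Lr$ with $q\ge0$. Thus $[A\ L]$ has a right inverse. Representing $-A\mathbf 1$ in this form gives a pair with

$$Aq^\circ+Lr^\circ=0,\qquad q^\circ\ge\mathbf 1. \tag{2.1}$$

We use the same letters for the block diagonal data of all groups together. Problem (1.2) is then equivalent to

$$\min_{p=(x,r,q)}\ f(p)=a^Tq+\tfrac12|r|^2\quad\text{subject to}\quad Aq+Lr=b+By(x),\quad q\ge0. \tag{2.2}$$

Denote its value by $f^*$, and the injective linear part of $y(\cdot)$ by $C$.

### 2.2 Separation under random noise

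**Definition 2.2** (separation). Let $0<\delta\le1$. The problem is *$\delta$-separated* if $\min_x|y(x)|\le1/\delta$ and (2.2) has a solution $p^*$ with

$$q_i^*\in\{0\}\cup[\delta,1/\delta]\qquad\text{for all }i.$$

Every problem is separated for some $\delta$. The definition asks nothing of the multipliers or of the growth of the objective.

**Remark 2.3** (a range condition). The next theorem assumes that every penalty satisfies

$$\mathrm{Ran}(M)\subset\mathrm{Ran}(B). \tag{2.3}$$

This holds whenever $B$ is square. It also holds whenever $M=0$, and hence for every piecewise linear penalty. It fails for the elastic net $\frac12y^2+|y|$.

Let $\xi=y(x^{\rm true})$ be the standardized noise. We suppose that its groups $\xi_j\in\mathbb R^{k_j}$ are independent, with densities bounded by

$$\kappa\,(1+|\xi_j|)^{-k_j-1},\qquad \kappa\ge1. \tag{2.4}$$

A coercive convex function grows at least linearly, so the PLQ densities proportional to $e^{-\rho_j}$ satisfy (2.4) with $\kappa=O(1)$. Cauchy noise satisfies it too.

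**Theorem 2.4** (separation). *Under (2.3) and (2.4), for every choice of the model matrices, the probability that the problem is not $\delta$-separated is $O\big(\kappa(Nd)^{3/2}\delta^{1/2}\big)$.*

## 3. Exact Kalman Smoothing with PLQ Penalties

Suppose first that the problem is $\delta$-separated for a known $\delta$, and fix $p^*$ as in Definition 2.2. Let $\nu=\Theta(Nd)$ be at least $Nd$ and at least the length of $q$. For a sufficiently large constant $C_0$, put

$$\Lambda=\lceil C_0\log(\nu/\delta)\rceil,\qquad\alpha=\Lambda^{-8},\quad\beta=\Lambda^{-10},\quad\gamma=\Lambda^{-12},\quad\varepsilon=\Lambda^{-24}.$$

Note that $\alpha^3=\gamma^2$.

The classical smoother gives $x^0$ with $|y(x^0)|\le1/\delta$. Using the right inverse of $[A\ L]$ and a multiple of (2.1), we extend it to a feasible $p^0$ with $1/\delta\le q_i^0=O(1/\delta)$.

The algorithm keeps a parameter $\tau>0$ and a *centre* $\bar q_i>0$ for each index $i$. Each index has one of three states:

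- A *live* index has no additional constraint.
- A *tied* index satisfies $q_i=c_i\theta$, where $c_i>0$ and $\theta$ is one scalar variable shared by all tied indices. If no index is tied, $\theta=0$.
- A *zero* index satisfies $q_i=0$.

Let $\mathcal A$ be the affine set defined by these equations and those of (2.2). Put $\Delta_i=q_i/\bar q_i-1$. The *iterate* $p$ is the minimizer over $\mathcal A$ of

$$\Phi(p)=\tau f(p)+\sum_i\Big(\varphi(q_i;\bar q_i)+\frac{q_i}{q_i^0}\Big),\qquad \varphi(q_i;\bar q_i)=-\log\bar q_i-\Delta_i+\tfrac12\Delta_i^2. \tag{3.1}$$

The function $\varphi$ is the quadratic Taylor model of the logarithmic barrier at the centre. Distances in $\mathcal A$ are measured in the Hessian norm of $\Phi$,

$$\|(x,r,q)\|_\tau^2=\tau|r|^2+\sum_i(q_i/\bar q_i)^2.$$

Initially all indices are live, $\bar q=q^0$, and $\tau=\varepsilon^2/\big(1+f(p^0)-\sum_j\min\rho_j\big)$.

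Call an iterate *regular* if the following hold:

- $|\Delta_i|\le\alpha$ for every live $i$;
- $\theta>0$ whenever some index is tied;
- $q_i^*=0$ for every index that is not live.

A regular iterate is feasible for (2.2), and $p^*\in\mathcal A$.

The iterate is never formed explicitly. A data structure provides the following at every regular iterate.

**(G1)** An implicit point $\tilde p\in\mathcal A$ with $\|\tilde p-p\|_\tau\le\varepsilon$, and explicit numbers $\hat q_i$ with $|\hat q_i-q_i|\le\beta\bar q_i$ for live $i$.

**(G2)** When some index is tied, a test that succeeds if the distance from $p$ to $\mathcal A\cap\{\theta=0\}$ is at most $3\gamma$, and fails if it exceeds $4\gamma$.

**(G3)** An *advance*, which does one of two things. It either increases $\tau$ so that the iterate moves by at most $2\gamma$ in the old norm, or halts with a point of $\mathcal A$ within $2\gamma$ of $p$ at which $f\le f^*$. An increase is *long* if the iterate moves by at least $\gamma/4$, and *short* otherwise.

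Each step applies the first rule below whose condition holds.

1. **Clamp.** If some index is tied and the test succeeds, turn all tied indices into zero indices.
2. **Tie.** If a live $i$ has $\bar q_i<\delta/(4\nu)$, tie it. Use $c_i=1$ if no other index is tied, and $c_i=\tilde q_i/\tilde\theta$ otherwise.
3. **Recentre.** If the maximum of $|\hat q_i/\bar q_i-1|$ over live indices exceeds $3\beta$, set $\bar q_i\leftarrow\tilde q_i$ for one maximizing index.
4. **Advance.** Apply (G3).

Ties are needed because setting even a tiny variable to zero can move the others a long way. A tie passes almost through the current iterate, so it hardly moves anything.

**Lemma 3.1** (number of updates). *Assume (G1)-(G3). During the first $2^\Lambda$ steps all iterates are regular. These steps include $O(\nu\Lambda^{24})$ clamps, ties and recentrings, and $O(\nu\Lambda^{25})$ long advances.*

**Lemma 3.2** (implementation). *There is a deterministic data structure providing (G1)-(G3) for which the first $2^\Lambda$ steps include $O(d\nu\Lambda^{26})$ short advances and cost $O(d^4\nu\Lambda^{30})$ operations in total.*

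The two lemmas give a worst-case result, which needs neither (2.3) nor random data.

**Theorem 3.3** (separated problems). *Given $\delta$ and a $\delta$-separated problem, an exact solution of (2.2), and hence of (1.2), can be computed in $O\big(Nd^5\log^{30}(Nd/\delta)\big)$ operations.*

Our main result removes the need to know $\delta$ and then removes $\delta$ from the bound.

**Theorem 3.4** (Exact PLQ Kalman Smoother Theorem). *Let the penalties be coercive and satisfy $\mathrm{Null}(M)\cap U^\infty=\{0\}$. There is a deterministic algorithm with the following properties for every choice of $x_0$, $G_k$, $H_k$, $Q_k$ and $R_k$.*

*(a) If $\xi$ has a density, the algorithm almost surely returns an exact minimizer of (1.2). Its cost is then $O\big(Nd^5\log^{30}(Nd/\delta)\big)$ for every $\delta$ for which the problem is $\delta$-separated. It never returns a point that is not a minimizer.*

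*(b) Under (2.3) and (2.4), its expected total cost is*

$$O\big(Nd^5\log^{30}(\kappa Nd)\big).$$

**Corollary 3.5.** *Suppose the standardized process and measurement noises have independent coordinates with $L_2$, $\ell_1$, Huber or Vapnik densities, in any combination. Then an exact MAP estimate can be computed in an expected $O\big(Nd^5\log^{30}(Nd)\big)$ operations, uniformly over the model matrices.*

**Proof.** All four penalties are coercive, and each has $M>0$ or $U$ bounded. The $L_2$ and Huber penalties have $B=1$, while the $\ell_1$ and Vapnik penalties have $M=0$. So (2.3) holds, and (2.4) holds with $\kappa=O(1)$. ∎

## 4. Conclusions

The Gaussian smoother is exact, takes linear time, and has an operation count that does not depend on the model matrices. The standard robust and sparse smoothers share these properties in expectation, up to logarithmic factors and a larger power of the dimension.

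The result concerns exact real arithmetic and makes no claim about rounding errors or bit complexity. The exponents have not been optimized, and the algorithm is not proposed for practical use in its present form. For penalties that violate (2.3), only Theorems 3.3 and 3.4(a) are proved. We leave open whether the expected bound holds for those penalties, and whether a nearly linear bound holds for all data.

## Appendix

### Proof of Theorem 2.4

We may assume that $Nd\,\delta$ is below a small constant, since otherwise the bound is trivial.

**Choice of a solution.** Consider one penalty. By (2.3), $L=BL_0$ for some $L_0$. Define the polyhedral convex function

$$\rho^0(y')=\min\{a^Tq:\ Aq=b+By',\ q\ge0\}.$$

Call a set $S$ of linearly independent columns of $A$ *admissible* if $A_S^Tu=a_S$ for some $u\in U$. For such a set let

$$\Omega_S=\{y':\ b+By'=A_Sq_S\text{ for some }q_S>0\}.$$

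This set is convex and relatively open, and $q_S$ is an affine function on it. By complementary slackness, $q_S$ extended by zeros attains the minimum defining $\rho^0$. In particular $\rho^0$ is affine on $\Omega_S$. Taking the support of a basic optimal solution shows that the sets $\Omega_S$ cover $\mathrm{dom}\,\rho^0$.

With $e=x-x^{\rm true}$, problem (2.2) amounts to minimizing

$$g_\xi(e,r)=\tfrac12|r|^2+\sum_j\rho_j^0(y_j'),\qquad y_j'=\xi_j+(Ce)_j-L_{0,j}r_j .$$

Let $(e^*,r^*)$ be the minimizer of least norm. It is a semialgebraic, hence measurable, function of $\xi$. For each $j$ choose $S$ with $y_j'\in\Omega_S$ at this minimizer, and use $q_S(y_j')$ as the corresponding block of $q^*$.

**Small entries.** Fix $j$, an admissible $S$, and $i\in S$. We bound the probability that $y_j'\in\Omega_S$ and $q_i(y_j')<\delta$. If $q_i$ is constant on $\Omega_S$, its value is a positive constant determined by the list of penalties, and the event is empty. Otherwise choose a direction $h$ parallel to $\Omega_S$ along which $q_i$ has slope one.

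Write $\rho_j^0$ as a maximum of finitely many affine functions on a set defined by finitely many linear inequalities. A nonnegative affine function that vanishes at one point of a relatively open convex set vanishes on all of it. Hence the same pieces and inequalities are active at all points of $\Omega_S$.

Delete the inactive ones, and let $\hat g_\xi$ be the resulting convex objective. The retained pieces have a common slope along $h$, and the retained inequalities are invariant along $h$. Moving $\xi_j$ in direction $h$ therefore changes $\hat g_\xi$ only by a constant.

Whenever $y_j'\in\Omega_S$ at $(e^*,r^*)$, the functions $g_\xi$ and $\hat g_\xi$ agree near that point. By convexity it is then also the least-norm minimizer of $\hat g_\xi$.

Now hold the other groups fixed and let $\xi_j$ run along a line with direction $h$. All points of the line with $y_j'\in\Omega_S$ have the same $(e^*,r^*)$. On these points $q_i$ equals the line parameter plus a constant. So the event occupies a parameter interval of length at most $\delta$.

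By (2.4), the supremum of the density along each such line has integral $O(\kappa)$ over $h^\perp$. The event thus has probability $O(\kappa\delta)$. There are $O(Nd)$ triples $(j,S,i)$, so some $q_i^*$ lies in $(0,\delta)$ with probability $O(\kappa Nd\,\delta)$.

**Large entries.** Each penalty grows at least linearly and at most quadratically. Comparison with $x^{\rm true}$ gives $\sum_j|y_j(x^*)|=O(Nd+|\xi|^2)$. Since $\rho_j^0$ has an affine minorant,

$$\tfrac12|r_j^*|^2\le\rho_j(y_j(x^*))+O\big(1+|y_j(x^*)|+|r_j^*|\big),$$

and so $|r_j^*|=O(1+|y_j(x^*)|)$. Consequently $q_i^*=O(Nd+|\xi|^2)$. Also $\min_x|y(x)|\le|\xi|$.

Both upper bounds in Definition 2.2 therefore hold unless some $|\xi_j|$ exceeds a constant multiple of $(Nd\,\delta)^{-1/2}$. By (2.4), $\Pr(|\xi_j|>s)=O(\kappa/s)$. A union bound completes the proof. ∎

### Proof of Lemma 3.1

Let $t$ count steps, and let $u_t$ be the number of recentrings up to time $t$. Define

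$$\Pi_t=\Phi(p)-\tau f^*,\qquad\Psi_t=\Pi_t+C_1\gamma^2u_t,$$

where $C_1$ is a sufficiently large absolute constant. Parts 1 to 4 concern times up to which all iterates are regular.

**1. Bounds at one iterate.** Put $\sigma_i=-\varphi'(q_i;\bar q_i)=(1-\Delta_i)/\bar q_i$, so that $\sigma_iq_i=1-\Delta_i^2$. Optimality of $p$ and convexity of $f$ give

$$\tau\big(f(p')-f(p)\big)\ge\sum_i\Big(\sigma_i-\frac1{q_i^0}\Big)(q_i'-q_i)\qquad(p'\in\mathcal A). \tag{A.1}$$

Take $p'=p^*$ and use $q_i^*\le q_i^0$ to obtain

$$\tau\big(f(p)-f^*\big)+\sum_i\frac{q_i}{q_i^0}+\sum_i\Delta_i^2+\sum_{i\text{ live}}\sigma_iq_i^*\le2\nu. \tag{A.2}$$

All terms are nonnegative, so $q_i^*\le4\nu\bar q_i$ for live $i$. By separation, the tie rule selects only indices with $q_i^*=0$.

Ties take priority over recentrings. Hence at most one live centre is below $\delta/(4\nu)$ at any time, and all centres are at least $\delta/(8\nu)$. With (A.2) and $\Delta_i\ge-1$ this gives $\Pi_t\le3\nu+\nu\log(8\nu/\delta)$. Also $\Pi_0\ge-\nu/2-\sum_i\log q_i^0$. Thus

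$$\Pi_t-\Pi_0=O(\nu\Lambda). \tag{A.3}$$

Moreover, a time interval with $u$ recentrings has at most $u+1$ ties and at most $u+2$ clamps.

**2. The effect of one step.** A clamp or a tie replaces $p$ by its projection onto a smaller affine set, and raises $\Pi$ by half the squared distance. That distance is at most $4\gamma$ for a clamp. It is at most $\varepsilon$ for a tie, because the new set contains $\tilde p$.

A recentring changes one function $\varphi$. At the current $q_i$, both the old and the new function agree with $-\log q_i$ up to $O(\alpha^3)$ in value and $O(\alpha^2)/\bar q_i$ in slope. So $p$ moves by $O(\alpha^2)\le\gamma$, and $\Pi$ changes by $O(\gamma^2)$. Afterwards the recentred index has $|\Delta_i|\le2\gamma$.

Every step other than an advance therefore changes $\Psi$ by $O(\gamma^2)$. An advance to a feasible iterate $p'$ raises $\Psi$ by at least $\frac12\|p'-p\|_\tau^2$, since $f(p')\ge f^*$.

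Let $D_t$ be the maximum of $|\Delta_i|$ over live indices, or zero if there are none. Any step raises $D_t$ by at most $4\gamma$.

If some index is tied and no clamp is made, the distance to $\{\theta=0\}$ exceeds $3\gamma$, while the step has length at most $2\gamma$. So $\theta$ stays positive. A tie made when no other index is tied has $\theta=q_i>0$. To preserve regularity it thus remains only to control $D_t$.

**3. Movement between two times.** We claim that for $t<t'$, with primes denoting values at $t'$,

$$\sum_{i\text{ live at }t'}\min\Big\{\log^2\frac{q_i'}{q_i},\ \alpha^2\Big\}\le4(\Psi_{t'}-\Psi_t). \tag{A.4}$$

In particular $\Psi$ is nondecreasing.

The sets $\mathcal A$ decrease with time, $\tau'\ge\tau$, and $f(p')\ge f^*$. By (A.1),

$$\Pi_{t'}-\Pi_t\ge\sum_iT_i,\qquad T_i=\varphi(q_i';\bar q_i')-\varphi(q_i;\bar q_i)+\sigma_i(q_i'-q_i).$$

If $i$ was not recentred in between, then $T_i=\frac12(\Delta_i'-\Delta_i)^2\ge0$. If it is also live at $t'$, this is at least $\frac14\log^2(q_i'/q_i)$.

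Suppose $i$ was recentred. Then it was live at $t$, so $\varphi(q_i;\bar q_i)=-\log q_i+O(\alpha^3)$. Put $s=\sigma_i\bar q_i'-1>-1$. Using $\sigma_iq_i'=(1+s)(1+\Delta_i')$ and $\sigma_iq_i=1-\Delta_i^2$, we find

$$T_i=s-\log(1+s)+s\Delta_i'+\tfrac12(\Delta_i')^2+O(\alpha^3).$$

There are three cases.

- If $i$ is live at $t'$ and $|s|\le10\alpha$, then $T_i=\frac12(s+\Delta_i')^2+O(\alpha^3)$ and $\log(q_i'/q_i)=s+\Delta_i'+O(\alpha^2)$. So $T_i\ge\frac14\log^2(q_i'/q_i)-O(\alpha^3)$.
- If $i$ is live at $t'$ and $|s|>10\alpha$, then $T_i\ge s-\log(1+s)-\alpha|s|-O(\alpha^3)\ge\alpha^2$.
- If $i$ is not live at $t'$, the priority of ties gives $\bar q_i'<\delta/(4\nu)\le\bar q_i$, so $s\le\alpha$. On this range $s-\log(1+s)\ge\frac12s^2-O(\alpha^3)$, and hence $T_i\ge-O(\alpha^3)$.

At most $u_{t'}-u_t$ indices were recentred, and $\alpha^3=\gamma^2$. Summing proves (A.4).

**4. Counting moves.** Fix disjoint sets of indices and a number $\lambda\in(0,\alpha]$. A *$\lambda$-move* consists of one of these sets, $E$, and a time interval $[t,t']$ such that

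$$\sum_{i\in E\text{ live at }t'}\log^2(q_i'/q_i)\ge\lambda^2.$$

Consider a family of $\lambda$-moves within $[t_-,t_+]\subset[0,2^\Lambda]$ in which intervals with the same $E$ have disjoint interiors. We claim that its size is

$$O\big(\Lambda^3\lambda^{-2}(\Psi_{t_+}-\Psi_{t_-})\big). \tag{A.5}$$

Each interval is a union of at most $2\Lambda$ dyadic intervals with disjoint interiors. By the triangle inequality, one of them forms a $\lambda/(2\Lambda)$-move with the same $E$. Different members of the family give different dyadic moves.

By (A.4), a dyadic interval supports at most $16\Lambda^2\lambda^{-2}$ such moves per unit increase of $\Psi$. Summing over the intervals of one length, and then over the $\Lambda+1$ lengths, proves (A.5).

**5. Regularity.** Initially $\Phi=\tau f+\frac12|\Delta|^2+\text{const}$. Along the segment from $p^0$ to the first iterate we have $\Phi\le\Phi(p^0)$. Any point of this segment with $|\Delta|\le1$ is feasible, and so satisfies $|\Delta|^2\le2\tau(f(p^0)-f^*)\le2\varepsilon^2$. By continuity this bound holds on the whole segment. Thus $D_0\le2\varepsilon$.

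Suppose the iterates are regular up to a time $t^*\le2^\Lambda$. We show that $D_{t^*}\le\alpha/2$, which makes the next iterate regular as well.

Assume otherwise. For $\ell=2,\dots,\Lambda+2$, let $t_\ell$ be the last time before $t^*$ with $D_t\le4\ell\beta$, and put $n_\ell=t^*-t_\ell$. On $[t_\ell,t^*]$ we have $D_t>4\ell\beta-4\gamma$. An advance requires $D_t\le4\beta$, so none occurs in this interval. Hence $\Psi_{t^*}-\Psi_{t_\ell}=O(\gamma^2n_\ell)$.

A recentring at a time $t\in[t_{\ell+1},t^*)$ selects an index with

$$|\Delta_i|\ge D_t-2\beta\ge(4\ell+\tfrac32)\beta .$$

Go back to $t_\ell$ or to the time just after the previous recentring of $i$, whichever is later. There the index had the same centre and $|\Delta_i|\le4\ell\beta$. Each such recentring therefore ends a $\beta$-move of $\{i\}$ within $[t_\ell,t^*]$.

By (A.5), there are $O(\Lambda^3\beta^{-2}\gamma^2n_\ell)=O(n_\ell/\Lambda)$ of these recentrings. Adding the ties and clamps gives $n_{\ell+1}\le n_\ell/2+3$ when $C_0$ is large. Thus $n_{\Lambda+2}\le7$, and

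$$D_{t^*}\le4(\Lambda+2)\beta+28\gamma<\alpha/2,$$

a contradiction.

**6. Totals.** Every recentring has $|\Delta_i|>2\beta$. It therefore ends a $\beta$-move that began at time $0$ or just after the previous recentring of $i$. By (A.3) and (A.5),

$$u_t=O\big(\Lambda^{23}(\nu\Lambda+\gamma^2u_t)\big)=O(\nu\Lambda^{24})+O(u_t/\Lambda).$$

It follows that

$$u_t=O(\nu\Lambda^{24}),\qquad\Psi_t-\Psi_0=O(\nu\Lambda). \tag{A.6}$$

There are at most $\nu$ ties and at most $\nu$ clamps. Each long advance raises $\Psi$ by at least $\gamma^2/32$, so there are $O(\nu\Lambda^{25})$ of them. ∎

### Proof of Lemma 3.2

Put $\eta=\varepsilon/(200\nu^2)$ and $\chi=\eta/8$.

**1. The tree.** Halve $\{1,\dots,N\}$ recursively to obtain a balanced binary tree of intervals. Make the constraints homogeneous by multiplying every constant, including $x_0$, by a new variable $\zeta$.

For a node $I=[k,k']$, let $P_I$ be the linear space of vectors $(\zeta,\theta,x_{k-1},\dots,x_{k'},r_I,q_I)$ satisfying the equations, ties and zeros of the times in $I$. The *boundary* of such a vector is $(\zeta,\theta,x_{k-1},x_{k'})$.

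Above the root place one more node, the *cap*. It has the variables and constraints of the root, together with $\theta=0$ if no index is tied. Its boundary is $\zeta$ alone. There are $2N$ nodes in all.

For a subspace $X\subset P_I$, write $X^0$ for its vectors with zero boundary. These extend by zero to every ancestor. Define the quadratic forms

$$F(p)=2\zeta a_I^Tq_I+|r_I|^2,\qquad W(p)=\sum_{i\text{ in }I}\Big(\frac{q_i}{\bar q_i}-\Big(2-\frac{\bar q_i}{q_i^0}\Big)\zeta\Big)^2.$$

We use the same letters for their bilinear forms. Both are additive over children, and $W$ is positive semidefinite. On $\{\zeta=0\}$ the form $F$ is positive semidefinite and $\tau F+W=\|\cdot\|_\tau^2$. This sum is definite on $P_I^0$, because $q$, $r$ and the first state determine the other states.

At the cap, $\{\zeta=1\}$ is the set $\mathcal A$, and there $\Phi=\frac12(\tau F+W)+\text{const}$. Live indices have $\bar q_i\le2q_i$, and the others have $\bar q_i\le q_i^0$. So (A.2) gives, at a regular iterate,

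$$W(p)^{1/2}\le10\nu. \tag{A.7}$$

Each node stores a subspace $V_I\subset X_I$. For a leaf, $X_I=P_I$. For any other node, $X_I$ consists of the vectors of $P_I$ whose restrictions to the children lie in the children's stored subspaces. A basis of $V_I$ is kept in the coordinates of the children's bases, with the matrices of the boundary map, $F$, $W$ and $\sum_{i\text{ live}}(q_i/\bar q_i)^2$.

Call $p\in X_I$ *$\tau$-stationary* if $(\tau F+W)(p,X_I^0)=0$. Call $V_I$ *valid at $\tau$* if for every such $p$ there is a $p'\in V_I$ with the same boundary and

$$\|p'-p\|_\tau\le\eta\,W(p)^{1/2}. \tag{A.8}$$

Every boundary value of $X_I$ is attained by a stationary vector, so valid subspaces lose no boundary values.

We now give two constructions. Each is carried out at the current parameter $\tau_0$ and is valid from $\tau_0$ up to and including an *expiry* $\tau_I$.

**2. Busy nodes.** Define $K:X_I\to X_I^0$ by

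$$(\tau_0F+W)(Kp,y)=\tau_0F(p,y)\qquad(y\in X_I^0).$$

On $X_I^0$ this is a self-adjoint contraction for $\|\cdot\|_{\tau_0}$. Let $V_I$ be spanned by the vectors $K^jp_0$, where $p_0$ is $\tau_0$-stationary and $0\le j<J=\lceil\log_2(2/\eta)\rceil$. Then $\dim V_I=O(d\Lambda)$. Set $\tau_I=\frac32\tau_0$.

To check validity, let $p$ be stationary at $(1+s)\tau_0$ with $0\le s\le\frac12$. Then $p_0=p+sKp$ is $\tau_0$-stationary, and

$$\sum_{j<J}(-sK)^jp_0=p-(-sK)^Jp.$$

Stationarity gives $\tau_0F(p,y)=-W(p,y)/(1+s)$ for $y\in X_I^0$, so $\|Kp\|_{\tau_0}\le W(p)^{1/2}$. This proves (A.8).

**3. Quiet nodes.** The second construction is attempted at leaves and at nodes whose children are all quiet. If it succeeds the node is *quiet*. All other nodes are *busy* and use part 2.

By the *eigenvalues* of a subspace of $P_I^0$ we mean the ratios $F/W\in[0,\infty]$ along a basis diagonalizing both forms. They are used only in the analysis.

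Let $k=\dim X_I^0$. Split off the kernel $Z$ of $W$ in $X_I^0$, and take $W$-orthonormal coordinates on its $F$-orthogonal complement. Cholesky factorization with diagonal pivoting gives $F=T\,\mathrm{diag}(\mu_j)\,T^T$, where $T$ is unit triangular with entries of modulus at most one. Thus $\|T\|,\|T^{-1}\|\le2^k$. In the basis $e_j$ formed by the columns of $T^{-T}$,

$$F\Big(\sum y_je_j\Big)=\sum\mu_jy_j^2,\qquad4^{-k}|y|^2\le W\Big(\sum y_je_j\Big)\le4^k|y|^2.$$

By the minimax principle, each $\mu_j$ is within a factor $4^k$ of an eigenvalue.

Put $\vartheta=4^{-k}\chi^2$. The attempt fails if some $\tau_0\mu_j$ lies in $[\vartheta/2,1/\vartheta]$. Otherwise let $\mathcal S$ be spanned by the $e_j$ with $\tau_0\mu_j<\vartheta/2$, and let $\mathcal H$ be spanned by $Z$ and the other $e_j$. Set

$$\tau_I=\vartheta\big/\max\{\mu_j:e_j\in\mathcal S\}>2\tau_0,$$

with $\tau_I=\infty$ if the maximum is zero or the set is empty. Then $X_I^0=\mathcal S\oplus\mathcal H$, and for finite $\tau\in[\tau_0,\tau_I]$,

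$$\tau F\le\chi^2W\ \text{ on }\mathcal S,\qquad W\le\chi^2\tau F\ \text{ on }\mathcal H. \tag{A.9}$$

Suppose $y=s+h\in\mathcal S\oplus\mathcal H$ satisfies $F(y,\mathcal H)=0$. Then $F(s)=F(y)+F(h)$, so (A.9) gives

$$\tau F(y)\le\chi^2W(s),\qquad W(h)\le\chi^4W(s),\qquad W(y,s)\ge\tfrac12W(s). \tag{A.10}$$

In particular, $W(y,s)=0$ forces $y=0$.

For a subspace $\mathcal S_1\subset\mathcal S$ define

$$V(\mathcal S_1)=\{p\in X_I:\ W(p,\mathcal S_1)=0,\ F(p,\mathcal H)=0\}.$$

The last observation and a dimension count give $X_I=V(\mathcal S_1)\oplus\mathcal S_1\oplus\mathcal H$. We store

$$V_I=V(\mathcal S'),\qquad\mathcal S'=\{s\in\mathcal S:\ F(s,V(\mathcal S))=0\}.$$

Its dimension is at most $2\dim V(\mathcal S)$, hence at most twice the number of boundary variables. It follows that $k=O(d)$ in every attempt.

To check validity, let $p$ be $\tau$-stationary. Write $p=p'+s'+h'$ in $V_I\oplus\mathcal S'\oplus\mathcal H$. Then write $p'=p^\circ+y$, with $p^\circ\in V(\mathcal S)$ and $y=s+h\in\mathcal S\oplus\mathcal H$.

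We have $F(y,\mathcal H)=0$ and $W(p',s)=W(y,s)$. By (A.10), $W(s)\le4W(p')$ and $\tau F(y)\le4\chi^2W(p')$. Stationarity and the defining orthogonalities now give

$$\|s'+h'\|_\tau^2=-\tau F(y,s')-W(p',h')\le2\chi W(p')^{1/2}\big(\|s'\|_\tau+\|h'\|_\tau\big).$$

By (A.9), $|(\tau F+W)(s',h')|\le2\chi\|s'\|_\tau\|h'\|_\tau$. Hence $\|s'\|_\tau+\|h'\|_\tau\le2\|s'+h'\|_\tau$. We conclude that

$$\|p-p'\|_\tau\le4\chi\big(W(p)^{1/2}+\|p-p'\|_\tau\big),$$

which implies (A.8).

**4. Rebuilding.** After a clamp, tie or recentring, rebuild the affected leaves and their ancestors from the bottom up.

An advance never passes the least expiry $\tau_e$. When $\tau$ reaches $\tau_e$, choose an expired node with no expired proper descendant, and rebuild it and its ancestors. Call this an *event* at that node, and repeat until no node is expired. Storing the least expiry in each subtree lets us find these nodes. All nodes are thus valid on $[\tau,\tau_e]$ at the start of each step.

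**5. The guarantees.** Let $\tilde p$ minimize $\tau F+W$ over the vectors with $\zeta=1$ in the stored subspace of the cap.

To compare it with $p$, impose the restrictions to the $V_I$ one at a time, children before parents. Just before $I$ is treated, the current minimizer restricts to a stationary vector of $X_I$. The next minimizer is its projection onto the smaller affine set. By (A.8) it moves by at most $\eta$ times the current value of $W^{1/2}$, and $W^{1/2}$ grows by at most the same amount. Hence

$$\|\tilde p-p\|_\tau\le\big((1+\eta)^{2N}-1\big)W(p)^{1/2}\le4N\eta\,W(p)^{1/2}. \tag{A.11}$$

So the error is at most $\varepsilon$ whenever either minimizer has $W^{1/2}\le20\nu$. The argument applies at every finite parameter in $[\tau,\tau_e]$. It also applies at the root with the constraints $\zeta=1$, $\theta=0$.

*Guarantee (G1).* The first assertion follows from (A.7) and (A.11). For the second, each node remembers the restriction of $\tilde p$ at its last *refresh*.

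After each step and its rebuilds, visit the cap. At a visited node, compute the current restriction of $\tilde p$. Refresh the node if it has been rebuilt, or if the restriction differs from the remembered one by more than $\beta/\Lambda$ in the seminorm $\big(\sum_{i\text{ live}}(q_i/\bar q_i)^2\big)^{1/2}$. A refresh stores the restriction and visits the children. At a leaf it sets $\hat q_i=\tilde q_i$ and updates a heap of the numbers $|\hat q_i/\bar q_i-1|$.

Between the last refresh of a node and that of its parent, a live $\tilde q_i$ in the node changes by at most $\beta\bar q_i/\Lambda$. The same bound holds between the last refresh of the cap and the present. Summing along the path gives

$$|\hat q_i-q_i|\le\big((\log_2N+3)\beta/\Lambda+\varepsilon\big)\bar q_i\le\beta\bar q_i .$$

*Guarantee (G2).* Minimize over the stored subspace of the root with $\zeta=1$ and $\theta=0$. Declare success if the result is within $3.5\gamma$ of $\tilde p$.

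Success exhibits a point of $\mathcal A\cap\{\theta=0\}$ within $4\gamma$ of $p$. Conversely, if the true distance is at most $3\gamma$, the true constrained minimizer has $W^{1/2}\le20\nu$. Then (A.11) shows that the test succeeds.

*Guarantee (G3).* In the directions with $\zeta=0$ of the stored subspace of the cap, take a basis $e_j$ that is orthonormal for $\tau F+W$ and diagonalizes $F$. With $\lambda_j=F(e_j)\ge0$ and $g_j=F(\tilde p,e_j)$,

$$\psi(s)^2:=\|\tilde p(\tau+s)-\tilde p(\tau)\|_\tau^2=\sum_j\Big(\frac{sg_j}{1+s\lambda_j}\Big)^2.$$

The function $\psi$ is nondecreasing. It is Lipschitz with constant $|g|\le W(\tilde p)^{1/2}/\tau$, by stationarity, and can be evaluated by one linear solve.

If $\psi(\tau_e-\tau)\le\gamma$, go to $\tau_e$, taking a limit when $\tau_e=\infty$. Otherwise find $s$ with $\gamma/2\le\psi(s)\le\gamma$ and go to $\tau+s$. If the cap is quiet, the sum has at most one term and $s$ is explicit. If the cap is busy, then $\tau_e\le\frac32\tau$, and $O(\Lambda)$ bisections suffice.

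At all parameters passed, $W(\tilde p)^{1/2}\le20\nu$. By (A.11) the true displacement differs from $\psi$ by at most $2\varepsilon$. So it is at most $2\gamma$, and an advance can be short only if it reaches an expiry.

If we go to $\tau_e=\infty$, we halt and return $\lim\tilde p(\tau')$. For every finite $\tau'\ge\tau$, the function $\Phi$ at parameter $\tau'$ satisfies $\Phi(\tilde p(\tau'))\le\Phi(p^*)+\varepsilon^2/2$. Dividing by $\tau'$ and passing to the limit shows that $f\le f^*$ at the returned point.

**6. The number of events.** A busy child expires no later than its parent, since the parent is also busy and was built no earlier. At an event at $I$, all proper descendants of $I$ are therefore quiet. So either $I$ is quiet, or its attempt in part 3 failed. In both cases $X_I^0$ has an eigenvalue $\lambda$ with

$$1/\Gamma\le\tau\lambda\le\Gamma,\qquad\Gamma=2\cdot16^{k}/\chi^2,$$

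where $k=O(d)$ now denotes a common bound for all attempts.

We show that the full space $P_I^0$ has a comparable eigenvalue. Induction on the decomposition in part 3 gives

$$P_I^0=X_I^0\oplus\bigoplus_{I'}\big(\mathcal S'_{I'}\oplus\mathcal H_{I'}\big),$$

where $I'$ runs over the proper descendants of $I$. Let $Y_-$ and $Y_+$ be spanned by the eigenvectors of $X_I^0$ with eigenvalues at most $\lambda$ and at least $\lambda$, respectively.

The summands of $Y_-\oplus\bigoplus\mathcal S'_{I'}$ are mutually $W$-orthogonal. Indeed, a vector belonging to a proper ancestor of $I'$ restricts into $V_{I'}$, and disjoint nodes share no entries of $q$ or $r$. There are at most $2N$ summands, and $\tau F\le\Gamma W$ on each. Hence $\tau F\le2N\Gamma W$ on their sum.

In the same way the summands of $Y_+\oplus\bigoplus\mathcal H_{I'}$ are mutually $F$-orthogonal, and $W\le2N\Gamma\tau F$ on their sum. The dimensions of the two sums add up to more than $\dim P_I^0$. By the minimax principle, $P_I^0$ has an eigenvalue $\lambda'$ with

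$$|\log(\tau\lambda')|\le\log(2N\Gamma). \tag{A.12}$$

Let $\iota_I(\lambda)$ be the number of eigenvalues of $P_I^0$ below $\lambda$, which is the negative index of $F-\lambda W$. Put

$$\varrho=1+\log(2N\Gamma)=O(d+\Lambda),\qquad\Xi_I=\int_{-\varrho}^{\varrho}\iota_I(e^s/\tau)\,ds\ \ge0.$$

Initially $\Xi_I=O(\varrho d|I|)$, and raising $\tau$ cannot increase it. Ties and clamps can only restrict the possible pairs $(q,r)$ in $P_I^0$, so they cannot increase it either. A recentring in $I$ changes $W$ on $P_I^0$ by rank one, and so adds at most $2\varrho$.

Between consecutive events at $I$, the parameter grows by a factor of at least $\frac32$. Unless a leaf of $I$ changes in the meantime, (A.12) shows that $\Xi_I$ drops by at least $\log\frac32$. If there are $u_I$ leaf changes in $I$, the number of events at $I$ is thus $O\big(\varrho(d|I|+u_I)\big)$.

By Lemma 3.1 there are $O(\nu\Lambda^{24})$ leaf changes in all, since each index is tied at most once and clamped at most once. Summing over the $O(\Lambda)$ levels gives $O(d\nu\Lambda^{26})$ events. This also bounds the number of short advances.

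**7. Cost.** All matrices at a node have order $O(d\Lambda)$, and a rebuild costs $O(d^3\Lambda^3)$. Each event or leaf change causes $O(\Lambda)$ rebuilds. Each step needs $O(\Lambda)$ further computations of at most this cost, including the path traversal that recovers one entry $\tilde q_i$. There are $O(d\nu\Lambda^{26})$ steps and events, so the total is $O(d^4\nu\Lambda^{30})$.

A refresh that is not caused by a rebuild ends a $\beta/(2\Lambda)$-move of the indices of its node, starting at the previous refresh. This follows from $\|\tilde p-p\|_\tau\le\varepsilon$ and regularity. Nodes on one level have disjoint index sets. By (A.5) and (A.6), there are $O(\nu\Lambda^{27})$ such refreshes over all levels. Each costs $O(d^2\Lambda^2)$, including heap updates.

The initial construction and the final expansion of the answer are within the same bound. ∎

### Proof of Theorem 3.3

By Lemmas 3.1 and 3.2, only $O(d\nu\Lambda^{26})$ of the first $2^\Lambda$ steps can actually take place. For large $C_0$ this number is less than $2^\Lambda$. So the algorithm halts, after $O(Nd^5\Lambda^{30})$ operations.

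The returned point belongs to $\mathcal A$ and is within $2\gamma$ of a regular iterate. Its live entries are therefore positive. If some index is tied, the test has just failed, so the returned point also has $\theta>0$. Hence it is feasible for (2.2). By (G3) it has $f\le f^*$, so it is optimal. ∎

### Proof of Theorem 3.4

**An optimality test.** Given a candidate $p$, first check that it is feasible for (2.2). Then compute any solution $u$ of

$$L^Tu=r,\qquad(A^Tu)_i=a_i\ \text{ whenever }q_i>0,\qquad C^TB^Tu=0. \tag{A.13}$$

These equations couple only consecutive times. Forward elimination keeps $O(d)$ equations describing the admissible values of the current block. With back substitution, it finds a solution or detects inconsistency in $O(Nd^3)$ operations, even when the system is singular.

Accept $p$ if a solution is found and $B_j^Tu_j\in\partial\rho_j(y_j(x))$ for every $j$. Each of these checks has fixed size. Acceptance implies that zero is a subgradient of the objective (1.2) at $x$, so an accepted $x$ is a minimizer.

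Conversely, we show that almost surely every solution $p$ of (2.2) is accepted. Its KKT multiplier solves (A.13) and passes the checks. It suffices to show that (A.13) determines $B^Tu$.

Let $u'$ solve the homogeneous system. Feasibility of $p$ gives

$$(u')^T(b+B\xi)=(u')^T\big(Aq+Lr-BC(x-x^{\rm true})\big)=0.$$

The homogeneous system depends only on the model and on the support of $q$. For each of the finitely many supports that admit a solution with $B^Tu'\ne0$, fix one such solution. The last equation then confines $\xi$ to a fixed hyperplane. Since $\xi$ has a density, it almost surely avoids all these hyperplanes.

**The algorithm.** For $\ell=0,1,2,\dots$, run the method of Theorem 3.3 with $\delta_\ell=(Nd)^{-2^\ell}$. Abandon a run if it exceeds the bound of that theorem or meets an undefined operation. Return the first output that passes the test.

Suppose the problem is $\delta$-separated. Almost surely, the procedure stops no later than the first $\ell$ with $\delta_\ell\le\delta$. For this $\ell$ we have $\log(1/\delta_\ell)\le2\log(Nd/\delta)$. The budgets grow geometrically, which proves (a).

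For (b), let $\delta^*$ be the supremum of the values of $\delta$ for which the problem is $\delta$-separated. Theorem 2.4 gives

$$\Pr\big\{\log(1/\delta^*)>2\log\kappa+3\log(Nd)+s\big\}=O(e^{-s/2})\qquad(s\ge0).$$

Hence $\mathbb E\log^{30}(Nd/\delta^*)=O\big(\log^{30}(\kappa Nd)\big)$, and (b) follows from (a). ∎
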